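\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\tR}{\widetilde{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[Gradient-push on random directed graphs]
{On the critical stepsize of the gradient-push algorithm on random directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gradient-push algorithm with constant stepsize is analyzed on arbitrary directed graphs, but it is commonly tested on random ones. This work determines its exact convergence rate and critical stepsize on the random directed graph with $n$ agents and arc probability $p$, as $n\to\infty$. The local costs are quadratic and may be nonconvex, and the total cost is strongly convex. The critical stepsize can exceed the known sufficient stepsizes by a factor of order $\sqrt{np}$. If $p\to0$ and $np\gg\log^4n$, it has a deterministic limit described by two matrix inequalities. If $p$ is fixed, it does not concentrate, and its limit law is given by the zeros of a matrix-valued Gaussian power series. We also show that on sparse graphs the restriction of order $1/L^2$ for $L$-smooth nonconvex costs is caused by the self-loops, and disappears when they are deleted.
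\end{abstract}

\maketitle

\section{Introduction}

We study $n$ agents that cooperate to solve
\begin{equation}\label{goal}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where agent $i$ knows only $f_i$ and messages travel along the arcs of a directed graph. Given a column stochastic matrix $W$ supported on the graph, the gradient-push algorithm of Nedi\'c and Olshevsky \cite{NO} starts from $x_i(0)\in\R^d$, $y_i(0)=1$, and iterates
\begin{equation}\label{gp}
\begin{split}
w_i(t+1)&=\sum_{j=1}^nW_{ij}x_j(t),\qquad y_i(t+1)=\sum_{j=1}^nW_{ij}y_j(t),\\
z_i(t+1)&=\frac{w_i(t+1)}{y_i(t+1)},\qquad x_i(t+1)=w_i(t+1)-\alpha\nabla f_i(z_i(t+1)).
\end{split}
\end{equation}

Choi, Kim and Yun \cite{CKY} treated a constant stepsize $\alpha$, assuming only that each $f_i$ is $L$-smooth and that $f$ is $\beta$-strongly convex. They proved linear convergence to an $O(\alpha)$-neighborhood of the minimizer. Their stepsize is at most $2/L$ and at most $\beta/(4\sigma_WL^2)$, where $\sigma_W$ is the contraction factor of $W$. For strongly convex or convex quadratic local costs, the work \cite{CCK} enlarged the range to order $1/L$, and it introduced the largest admissible stepsize as an object of study. The worst-case influence of a directed graph on push-sum methods is studied in \cite{LHXY}. For doubly stochastic weights, the works \cite{NXTC,VHJ} explain why bounds based on the spectral gap are often pessimistic.

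The experiments in \cite{CKY} are carried out in a much more specific model than its theorems. The costs are quadratic and possibly indefinite. Each arc is present independently with probability $p=0.7$, every agent is given a self-loop, and the weights are the inverse out-degrees. To our knowledge this model has not been analyzed, and it suggests the following questions.

\medskip
\noindent\emph{\textbf{Question 1}: At which stepsize does \eqref{gp} lose stability on a random directed graph? Is this value asymptotically the same for most samples of the graph?}

\medskip
\noindent\emph{\textbf{Question 2}: The self-loops are the only arcs that are not random, and each has weight about $1/(np)$. Do they affect the answer?}
\medskip

We answer these questions for quadratic costs as $n\to\infty$. Let $H_i$ be the local Hessians, let $\bar H_n$ be their average, and let $H$ and $V$ be the limits of
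\[
\bar H_n\qquad\text{and}\qquad \frac{1-p}{np}\cdot\frac1n\sum_{i=1}^n(H_i-\bar H_n)^2 .
\]
If $p\to0$ and $np\gg\log^4n$, the stable stepsizes are asymptotically those with
\begin{equation}\label{lmi}
\alpha V\prec H\qquad\text{and}\qquad \alpha H+\alpha^2V\prec2I .
\end{equation}
Thus stepsizes of order one remain admissible when $L$ is of order $\sqrt{np}$, in which case the earlier ranges shrink like $1/\sqrt{np}$. If $p$ is fixed and $L$ is of that order, the critical stepsize stays random in the limit, and we identify its law. Finally, the first inequality in \eqref{lmi}, which is the exact form of the restriction $\alpha\lesssim\beta/L^2$, is due to the self-loops. Table \ref{tab} compares these results with the earlier ones.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Local costs & Graph & Stepsize & Type\\ \hline
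\cite{CKY} & $L$-smooth & any & $O(\beta/(\sigma_WL^2))$, $O(1/L)$ & sufficient\\ \hline
\cite{CCK} & SC or convex Q & any & $O(1/L)$ & sufficient\\ \hline
Thm.\ \ref{thm-sparse} & Q & $p\to0$ & \eqref{lmi} & exact limit\\ \hline
Thm.\ \ref{thm-dense} & Q & $p$ fixed & random & exact law\\ \hline
Thm.\ \ref{thm-noloop} & Q & $p\to0$, no loops & independent of $\beta$ & sufficient\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{Constant stepsizes for \eqref{gp} when the total cost is strongly convex. SC stands for strongly convex and Q for quadratic.}\label{tab}
\end{table}

The proofs reduce the stability of an $nd\times nd$ random matrix to the zeros of a $d\times d$ determinant. This approach to outlying eigenvalues, and the appearance of a Gaussian power series in it, go back to Tao's analysis \cite{T} of the Rajan--Abbott model \cite{RA}; see also \cite{BC,BCG,Co}. Those results do not apply directly here. The iteration matrix has noncommuting blocks and contains the stationary weights of the graph, which depend on all the arcs. Moreover, its low-rank part has norm of order $\sqrt{np}$, so perturbations of order $1/\sqrt{np}$ cannot be neglected. The self-loops, the out-degrees and the stationary weights are three such perturbations, and we show that only the first survives.

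Section \ref{sec-2} describes the model, and Section \ref{sec-3} states the results. Section \ref{sec-4} estimates the stationary weights and a resolvent. Section \ref{sec-5} finds the limit of the determinant, and Section \ref{sec-6} studies the zeros of that limit. The main results are proved in Section \ref{sec-7} and illustrated in Section \ref{sec-8}. The appendix explains the role of the self-loops informally.

\section{Gradient-push algorithm on random graphs and basic results}\label{sec-2}

For $i\ne j$, let $A_{ij}$ be independent Bernoulli variables with mean $p=p_n$, where $A_{ij}=1$ means that $j$ sends to $i$. Let $A_{ii}=\omega\in\{0,1\}$, and set
\[
d_j=\sum_{i=1}^nA_{ij},\qquad W_{ij}=\frac{A_{ij}}{d_j},\qquad \eta=\sqrt{\frac{1-p}{np}} .
\]
The model of \cite{CKY} is $\omega=1$. We always assume:
\begin{itemize}
\item (G) $p\to p_0\in[0,1)$ and $np/\log^4n\to\infty$.
\end{itemize}
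The costs are deterministic and may depend on $n$, while $d$ is fixed. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. An $n\times n$ matrix acts on $\R^{nd}$ through its Kronecker product with $I_d$. The letter $C$ denotes constants independent of $n$.

By Lemma \ref{lem-y} below, with probability tending to one the algorithm is well defined and $y(t)$ tends to a positive vector $y$, with $\|y(t)-y\|=O(\sigma^t)$ for some $\sigma\le C\eta<1$. On the complementary event, the quantities below may be defined arbitrarily.

Let $f_i$ be quadratic with Hessian $H_i$, and let $x_*$ minimize $f$. Put $g_i=\nabla f_i(x_*)$, $g=\mathrm{col}(g_i)$, $\bH=\diag(H_i)$, $Y(t)=\diag(y(t))$ and $Y=\diag(y)$. For $t\ge1$, the error $e(t)=w(t)-y(t)\otimes x_*$ satisfies
\begin{equation}\label{err}
e(t+1)=M_te(t)-\alpha Wg,\qquad M_t=W(I-\alpha\bH Y(t)^{-1}).
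\end{equation}
Let $\rho_n(\alpha)$ be the spectral radius of $M=W(I-\alpha\bH Y^{-1})$. The \emph{critical stepsize} is
\[
\alpha_n=\inf\{\alpha>0:\rho_n(\alpha)\ge1\}.
\]
The following standard lemma justifies this name.

\begin{lem}\label{lem-basic}
{\rm(i)} If $\rho_n(\alpha)<1$, then $z(t)$ has a limit $z(\infty)$ independent of $x(0)$, and $\limsup_t\|z(t)-z(\infty)\|^{1/t}\le\max\{\rho_n(\alpha),\sigma\}$.

{\rm(ii)} Suppose that $\rho_n(\alpha)>1$, that $W$ is invertible, and that no $y_i(t)$ is an eigenvalue of $\alpha H_i$. Then $z(t)$ is unbounded for almost every $x(0)$.
\end{lem}
\begin{proof}
For (i), let $e_\infty=-\alpha(I-M)^{-1}Wg$. Then
\[
e(t+1)-e_\infty=M_t(e(t)-e_\infty)+O(\sigma^t).
\]
Since $M_t\to M$, it suffices to iterate this in a norm for which $M$ has norm arbitrarily close to $\rho_n(\alpha)$.

For (ii), choose $r\in(1,\rho_n(\alpha))$ which is not the modulus of an eigenvalue of $M$. Write $e=e_++e_-$ according to the eigenvalues outside and inside the circle of radius $r$. In adapted norms and for all large $t$, the matrix $M_t$ preserves the cone $\|e_-\|\le\|e_+\|$ and multiplies $\|e_+\|$ by at least $r$ there. As $W$ and all $M_t$ are invertible, some $x(0)$ gives an unbounded solution of the homogeneous part of \eqref{err}. Hence the initial data with bounded trajectories lie in a proper affine subspace.
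\end{proof}

The last hypothesis in (ii) excludes only countably many $\alpha$. Under (G), the matrix $A$, and therefore $W$, is invertible with probability tending to one \cite{BR}. We use this fact only to interpret $\alpha_n$.

\section{Main results}\label{sec-3}

Set $\bar H_n=\frac1n\sum_iH_i$ and $E_i=\eta(H_i-\bar H_n)$, so that $\sum_iE_i=0$. All the theorems below assume (G) and the following conditions.
\begin{itemize}
\item (F1) Each $f_i$ is quadratic, $\bar H_n\succ0$, and $\bar H_n\to H$.
\item (F2) $\sup_{n,i}\|E_i\|<\infty$, and $S_n:=\frac1n\sum_iE_i\otimes E_i$ converges to a matrix $S$.
\end{itemize}
Multiplying all costs by a constant only rescales $\alpha$. So (F1) and (F2) can be arranged along a subsequence for any quadratic costs with $\bar H_n\succ0$. We define
\[
V=\lim_{n\to\infty}\frac1n\sum_iE_i^2,\qquad \kappa=(\text{spectral radius of }S)^{1/2},
\]
and we read $1/0$ as $\infty$. The limit $V$ exists because its entries are sums of entries of $S$. From $\pm2E_i\otimes E_i\preceq E_i^2\otimes I+I\otimes E_i^2$ we get $\kappa^2\le\|V\|$.

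We begin with sparse graphs.

\begin{thm}\label{thm-sparse}
Let $\omega=1$, $p_0=0$ and $H\succ0$. Then, in probability,
\[
\alpha_n\to\alpha_*:=\sup\{\alpha>0:\ \alpha V\prec H,\ \ \alpha H+\alpha^2V\prec2I\}.
\]
For every $\alpha>0$ such that $I-\alpha H$ is invertible, we also have, in probability,
\[
\rho_n(\alpha)\to\|\mathcal J_\alpha\|,\qquad
\mathcal J_\alpha=\begin{pmatrix}I-\alpha H&\alpha V^{1/2}\\ \alpha V^{1/2}&0\end{pmatrix}.
\]
This limit is less than $1$ for $\alpha<\alpha_*$ and greater than $1$ for $\alpha>\alpha_*$.
\end{thm}

To treat dense graphs, let $\Gamma_2,\Gamma_3,\dots$ be independent centered real Gaussian $d\times d$ matrices with $\EE[\Gamma_s\otimes\Gamma_s]=S^s$. Concretely, diagonalizing the limiting covariance of the $E_i$ gives $S=\sum_aB_a\otimes B_a$, and then
\begin{equation}\label{gamma}
\Gamma_s=\sum_{a_1,\dots,a_s}\xi_{a_1\dots a_s}B_{a_1}\cdots B_{a_s}
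\end{equation}
with independent standard normal coefficients. Put
\[
\theta=\sqrt{\frac{p_0}{1-p_0}},\qquad \chi=\frac{\omega-p_0}{1-p_0},\qquad
\mathcal D=\{(\zeta,\alpha)\in\C^2:\kappa|\alpha\zeta|<1\}.
\]
On $\mathcal D$ we define
\begin{equation}\label{phi}
\Phi(\zeta,\alpha)=(1-\zeta)I+uH-\chi u^2V-\theta\sum_{s\ge2}u^s\Gamma_s,\qquad u=\alpha\zeta .
\end{equation}
The series converges almost surely, since $\EE\|\Gamma_s\|_F^2\le d\|S^s\|$. A \emph{zero at $\alpha$} is a number $\zeta$ with $(\zeta,\alpha)\in\mathcal D$ and $\det\Phi(\zeta,\alpha)=0$. We need a nondegeneracy condition, which for $d=1$ just says that $V>0$.
\begin{itemize}
\item (F3) $\lim_n\frac1n\sum_i(\Tr E_iX)^2>0$ for every symmetric matrix $X\ne0$.
\end{itemize}

\begin{thm}\label{thm-dense}
Let $\omega\in\{0,1\}$, $p_0>0$ and $H\succ0$, and assume (F3). For every $\alpha>0$ there is almost surely a zero at $\alpha$. Moreover, in distribution,
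\begin{align*}
\rho_n(\alpha)&\to\rho(\alpha):=\max\{1/|\zeta|:\ \zeta\text{ is a zero at }\alpha\},\\
\alpha_n&\to\alpha_*:=\inf\{\alpha>0:\text{ there is a zero at $\alpha$ with }|\zeta|<1\}.
\end{align*}
Almost surely $0<\alpha_*<1/\kappa$, while $\PP(\rho(\alpha)>1)>0$ for every $\alpha>0$. In particular, $\alpha_*$ is not constant.
\end{thm}

Thus, in this regime, every fixed stepsize is unstable on a positive proportion of dense graphs. The next result answers Question 2.

\begin{thm}\label{thm-noloop}
Let $\omega=0$, $p_0=0$ and $H\succ0$. Then $\PP(\alpha_n>\alpha)\to1$ for every
\[
\alpha<\min\{2/\|H\|,\ 1/\kappa\}.
\]
\end{thm}

The inequalities \eqref{lmi} imply $\alpha H\prec2I$ and $\alpha^2V\prec I$. Hence this range contains the stable range of Theorem \ref{thm-sparse}. Unlike that range, it does not shrink when the smallest eigenvalue of $H$ tends to zero.

When the local Hessians are much larger than $\sqrt{np}$ times their average, our normalization gives $H=0$. In that case we have a finer result.

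\begin{thm}\label{thm-strong}
Let $\omega=1$, and suppose that $\bar H_n/\gamma_n\to H_1\succ0$ for some positive $\gamma_n\to0$. If $p_0>0$, assume (F3). Then $\alpha_n/\gamma_n$ converges in distribution on $[0,\infty]$ to
\[
\inf\{a>0:\ H_1-a(V+\theta\Gamma_2)\text{ has an eigenvalue with negative real part}\}.
\]
For $p_0=0$ this equals $1/\lambda_{\max}(H_1^{-1}V)$.
\end{thm}

Finally, the limit point remains accurate at these large stepsizes. Let $\bar g=\max_i\|\nabla f_i(x_*)\|$.

\begin{thm}\label{thm-error}
In the setting of Theorem \ref{thm-sparse} or Theorem \ref{thm-dense}, fix $\alpha>0$ and $\varepsilon\in(0,1)$. There is a tight sequence of random variables $C_n$ such that, on the event $\alpha\le(1-\varepsilon)\alpha_n$,
\[
\frac1n\sum_{i=1}^n\|z_i(\infty)-x_*\|^2\le C_n\frac{\bar g^{\,2}}{np}.
\]
\end{thm}

All these results are asymptotic and, unlike those of \cite{CKY}, they are confined to quadratic costs. We do not claim that the bound $1/\kappa$ in Theorem \ref{thm-noloop} is sharp.

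\section{Estimates on the weights and the resolvent}\label{sec-4}

In this section and the next we use neither the symmetry of the $H_i$ nor the positivity of $\bar H_n$. We say that an event holds \emph{typically} if its complement has probability $O(n^{-100})$.

Let $Z_{ij}=(A_{ij}-p)/(np\eta)$ for $i\ne j$, and let $Z_{ii}=0$. The off-diagonal entries are independent and centered, with variance $1/n$ and $|Z_{ij}|\le C\eta$. By (G), we have $n^{-1/2}\le C\eta$ and $\eta\log^2n\to0$. Set
\[
J=\tfrac1n1_n1_n^\top,\quad r=Z1_n,\quad c=Z^\top1_n,\quad \chi_n=\frac{\omega-p}{1-p},\quad \tZ=Z+\chi_n\eta I .
\]
Then $A/(np)=J+\eta\tZ$, and so
\begin{equation}\label{W}
W=(J+\eta\tZ)Q,\qquad Q=\diag\big((1+\eta c_j+\chi_n\eta^2)^{-1}\big).
\end{equation}
We write $Z_i$ for the $i$-th row of $Z$, and $Z^{(i)}$ for the matrix $Z$ with that row replaced by zero. Let $\bE=\diag(E_i)$.

We recall the sharp matrix concentration inequality of Brailovskaya and van Handel, which builds on \cite{BBH}. Let $\ell_1,\ell_2,\dots$ be the creation operators on the full Fock space, so that $\ell_k^*\ell_l=\delta_{kl}$.

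\begin{thm}[\cite{BH}]\label{thm-BH}
Let $X=X_0+\sum_l\xi_lX_l$, where the $X_l$ are deterministic Hermitian $N\times N$ matrices and the $\xi_l$ are independent real variables with mean zero and variance one. Suppose that $\|\xi_lX_l\|\le b$ for $l\ge1$. Let $\varsigma^2=\|\sum_{l\ge1}X_l^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-2Ne^{-t}$, every eigenvalue of $X$ lies within
\[
C_0\big(v^{1/2}\varsigma^{1/2}(\log N)^{3/4}+vt^{1/2}+b^{1/3}\varsigma^{2/3}t^{2/3}+bt\big)
\]
of the spectrum of $X_0\otimes1+\sum_lX_l\otimes(\ell_l+\ell_l^*)$. Here $C_0$ is a universal constant.
\end{thm}

The last sum has norm at most $2\varsigma$. In the next proof we separate creation from annihilation operators, as in Haagerup's inequality \cite{Ha}.

\begin{lem}\label{lem-res}
Let $0<u_0<1/\kappa$. Typically $\|Z\|\le3$, and the matrices
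\[
R(u)=(I+uZ\bE)^{-1},\qquad R^{(i)}(u)=(I+uZ^{(i)}\bE)^{-1}
\]
exist and have norm at most $C$ for all $i$ and all complex $|u|\le u_0$.
\end{lem}
\begin{proof}
We apply Theorem \ref{thm-BH} with $t=200\log n$ to the Hermitian dilations $\left(\begin{smallmatrix}0&T\\T^*&0\end{smallmatrix}\right)$ of $T=Z$ and $T=I+uZ\bE$. In both cases $\varsigma\le C$, $v\le Cn^{-1/2}$ and $b\le C\eta$, so the error term is $o(1)$ by (G). For $T=Z$ we have $\varsigma\le1$, which gives $\|Z\|\le3$.

For $T=I+uZ\bE$, let $a_{ij}$ be the block matrix whose only nonzero block is $n^{-1/2}E_j$, in position $(i,j)$. The comparison operator is the dilation of $1+u(\mathcal A+\mathcal B)$, where
\[
\mathcal A=\sum_{i\ne j}a_{ij}\otimes\ell_{ij}^*,\qquad \mathcal B=\sum_{i\ne j}a_{ij}\otimes\ell_{ij}.
\]
Since $\mathcal A\mathcal B=\sum_{i\ne j}a_{ij}^2\otimes1=0$, we have
\[
1+u(\mathcal A+\mathcal B)=(1+u\mathcal A)(1+u\mathcal B).
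\]
A nonzero product $a$ of $s$ of the matrices $a_{ij}$ has the single block $n^{-s/2}E_{i_1}\cdots E_{i_s}$, in position $(i_0,i_s)$. Summing over the index sequences, we have $\|\mathcal A^s\|^2=\|\sum aa^*\|$ and $\|\mathcal B^s\|^2=\|\sum a^*a\|$. Both sums are block diagonal, and
\[
n^{-s}\sum_{i_1,\dots,i_s}\|E_{i_1}\cdots E_{i_s}\|_F^2=\mathrm{vec}(I)^\top S_n^s\,\mathrm{vec}(I)\le d\|S_n^s\|.
\]
Hence $\|\mathcal A^s\|^2\le d\|S_n^s\|$ and $\|\mathcal B^s\|^2\le C\|S_n^{s-1}\|$. Fix $\kappa'\in(\kappa,1/u_0)$. As $S_n\to S$, we have $\|S_n^s\|\le C(\kappa')^{2s}$ for all $s$ and all large $n$. So both factors above have uniformly bounded inverses.

It follows that, for each fixed $u$, the least singular value of $I+uZ\bE$ is typically at least $1/C$, with $C$ independent of $u$. A finite net and the bound $\|Z\bE\|\le C$ extend this to all $|u|\le u_0$. Deleting a row only deletes terms from the sums above, so the same proof applies to each $Z^{(i)}$.
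\end{proof}

The leading order of the stationary weights of a random directed graph is known \cite{CF}. We need the next order, uniformly over the agents, and we obtain it by the leave-one-out method (compare \cite{CFMW}).

\begin{lem}\label{lem-y}
Typically the following hold. We have $\|r\|_\infty+\|c\|_\infty\le C\sqrt{\log n}$, all $y_i(t)$ are positive, $y(t)\to y$ geometrically with ratio at most $C\eta$, and
\[
\|y-1_n-\eta r\|_\infty\le C\eta^2\log n .
\]
\end{lem}
\begin{proof}
Bernstein's inequality gives the bounds on $r$ and $c$, as well as $\|Jr\|_\infty\le C\eta\sqrt{\log n}$. In particular $A$ has no zero row or column, so $W$ is defined and $y_i(t)>0$. Let $P=I-J$. From $JW=J$ and \eqref{W} we get $W-J=\eta P\tZ Q$, which has norm at most $C\eta$. Since $y(t+1)=1_n+(W-J)y(t)$, the convergence follows, and $v=Qy$ satisfies
\begin{equation}\label{yeq}
y=1_n+\eta P\tZ v .
\end{equation}
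Equivalently $Bv=1_n$, where
\[
B=(1+\chi_n\eta^2)I+\eta\diag(Z^\top1_n)-\eta P(Z+\chi_n\eta I).
\]
Define $B^{(i)}$ with $Z^{(i)}$ in place of $Z$, and let $v^{(i)}=(B^{(i)})^{-1}1_n$, or $1_n$ if $B^{(i)}$ is singular. Then $v^{(i)}$ is independent of $Z_i$. Typically $B$ and $B^{(i)}$ are within $o(1)$ of $I$, and
\[
\|v^{(i)}-1_n\|\le2\|(B^{(i)}-I)1_n\|\le C\eta\sqrt n.
\]
Put $m_i=1+\|v^{(i)}\|_\infty$. Bernstein's inequality, conditionally on the other rows, shows that typically
\[
|Z_iv^{(i)}-r_i|\le C\Big(\sqrt{\tfrac{\log n}n}\,\|v^{(i)}-1_n\|+m_i\eta\log n\Big)\le Cm_i\eta\log n .
\]
From $v-v^{(i)}=-B^{-1}(B-B^{(i)})v^{(i)}$ and $\|Z_i\|\le3$ we obtain
\[
\|v-v^{(i)}\|\le2\eta\big(3\|v^{(i)}\|_\infty+|Z_iv^{(i)}|\big)\le Cm_i\eta\sqrt{\log n}.
\]
Thus $m_i\le2m$, where $m=1+\|v\|_\infty$, and $\|Zv-r\|_\infty\le Cm\eta\log n$. Inserting this in \eqref{yeq} gives
\[
\|y-1_n-\eta r\|_\infty\le Cm\eta^2\log n .
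\]
Since $\|v\|_\infty\le2\|y\|_\infty$, this forces $m\le C$ and completes the proof.
\end{proof}

\section{Convergence of the characteristic function}\label{sec-5}

Let $U=n^{-1/2}1_n\otimes I_d$ and $R'=(I+u\bE Z)^{-1}=I-u\bE RZ$. For a block diagonal matrix $\Theta=\diag(\Theta_i)$, we consider the $d\times d$ matrices
\[
F(u)=\sqrt n\,U^\top\bE RU,\qquad K_\Theta(u)=U^\top R'\Theta RU .
\]
The out-degrees and the stationary weights will enter through $\Delta=\diag((r_i+c_i)E_i)$. Operator norms give only $\|F\|\le C\sqrt n$ and $\|K_\Delta\|\le C\sqrt{\log n}$, so we first improve these bounds.

\begin{lem}\label{lem-tight}
Let $\Omega$ be the event of Lemma \ref{lem-res}. For $|u|\le u_0$ we have
\[
\EE\big[(\|F(u)\|^2+\|K_\Delta(u)\|^2)1_\Omega\big]\le C .
\]
\end{lem}
\begin{proof}
Set $R=0$ outside $\Omega$. Set $R^{(i)}=0$ when its own bound in Lemma \ref{lem-res} fails, so that it remains independent of $Z_i$. All quantities below are then $O(n^{10})$. Hence relations valid on $\Omega$ may be used inside expectations with negligible error.

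Let $\be_i$ be the $nd\times d$ matrix that selects the $i$-th block. On $\Omega$ we have $\be_i^\top R^{(i)}=\be_i^\top$ and
\begin{equation}\label{rid}
R-R^{(i)}=-uR\be_iZ_i\bE R^{(i)}=-uR^{(i)}\be_iZ_i\bE R .
\end{equation}
Put $X_i=Z_i\bE R^{(i)}U$ and $X_i'=Z_i\bE R^{(i)}\be_i$. Given the other rows, these are centered and have second moments at most $C/n$. For $R_{ii}=\be_i^\top R\be_i$ and $b_i=\be_i^\top RU$, the identity \eqref{rid} yields $R_{ii}=I-uR_{ii}X_i'$ and
\begin{equation}\label{bi}
b_i=n^{-1/2}I-uR_{ii}X_i=n^{-1/2}I-uX_i+u^2R_{ii}X_i'X_i .
\end{equation}

For a deterministic vector $x\in\C^n$, expanding the fourth moment gives
\[
\EE[|Z_ix|^2r_i^2]\le(3+C\eta^2)\|x\|^2/n.
\]
Also $c_i$ does not depend on $Z_i$, and $\EE c_i^2=\EE r_i^2\le1$. Therefore \eqref{bi} gives $\EE[\|b_i\|^2(r_i+c_i)^2]\le C/n$. Summing over $i$ bounds $\EE\|\Delta RU\|^2$, which proves the claim for $K_\Delta$.

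Next, $F=\sum_iE_ib_i$. By \eqref{bi} and the Cauchy--Schwarz inequality, $\EE b_i=n^{-1/2}I+O(1/n)$. Since $\sum_iE_i=0$, we get $\|\EE F\|\le C$. For the variance, define $F^{(i)}$ with $R^{(i)}$ in place of $R$. Then
\[
F-F^{(i)}=-u\sqrt n\,(U^\top\bE R\be_i)X_i .
\]
By \eqref{rid}, each of $R\be_i$ and $R^{(i)}\be_i$ equals the other multiplied on the right by a bounded $d\times d$ matrix. So we may pass to $R^{(i)}$, integrate over $Z_i$, and pass back:
\begin{align*}
\sum_i\EE\|F-F^{(i)}\|^2&\le C\sum_i\EE\|U^\top\bE R^{(i)}\be_i\|^2+o(1)\\
&\le C\,\EE\|U^\top\bE R\|_F^2+o(1)\le C .
\end{align*}
The Efron--Stein inequality for the independent rows of $Z$ completes the proof.
\end{proof}

We now identify the Taylor coefficients. Since $U^\top\bE U=0$, we have
\[
uF(u)=-\sum_{s\ge2}u^sT_s,\qquad
T_s=\frac{(-1)^s}{\sqrt n}\sum_{i_1,\dots,i_s}Z_{i_1i_2}\cdots Z_{i_{s-1}i_s}\,E_{i_1}\cdots E_{i_s}.
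\]

\begin{lem}\label{lem-coef}
{\rm(i)} The sequence $(T_s)_{s\ge2}$ converges to $(\Gamma_s)_{s\ge2}$ in finite-dimensional distributions.

{\rm(ii)} Let $\Theta$ be deterministic and bounded. Every Taylor coefficient of $K_\Theta-\frac1n\sum_i\Theta_i$ and of $K_\Delta$ tends to zero in probability.
\end{lem}
\begin{proof}
(i) A joint moment of $m$ entries of the $T_s$ is a sum over $m$ directed walks. We group the terms by the pattern of coincidences among the indices. A pattern defines a directed graph with $\mathsf v$ vertices and $\mathsf a$ arcs, where opposite arcs count as distinct. Its contribution vanishes unless there is no loop and every arc is used at least twice. In that case it is $O(n^{\mathsf v-\mathsf a-m/2})$, because $\EE|Z_{ij}|^l\le C/n$ for $l\ge2$.

In a connected component, the number of vertices exceeds the number of arcs by at most one, with equality only for an oriented tree. A directed walk in an oriented tree cannot repeat a vertex, so such a component carries at least two walks. Hence $\mathsf v-\mathsf a\le m/2$, with equality only if every component is a tree carrying exactly two walks. These two walks are paths with the same arcs, so they coincide. The surviving patterns are therefore the pairings of walks of equal length. A pair contributes an entry of
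\[
n^{-s}\sum_{i_1,\dots,i_s}(E_{i_1}\cdots E_{i_s})\otimes(E_{i_1}\cdots E_{i_s})=S_n^s\to S^s,
\]
since dropping the requirement that all indices be distinct costs $O(1/n)$. This is Wick's formula for $(\Gamma_s)$, and the method of moments applies.

(ii) The coefficient of $(-u)^s$ in $K_\Theta$ is $\sum_{j+l=s}U^\top(\bE Z)^j\Theta(Z\bE)^lU$. Each term is $1/n$ times a sum over walks with $s$ arcs and bounded weights. In the second moment of an entry, a pattern contributes $O(n^{\mathsf v-\mathsf a-2})$. This is $O(1/n)$ unless each of the two walks forms a tree component by itself, which is impossible for $s\ge1$. The coefficient with $s=0$ is $\frac1n\sum_i\Theta_i$.

For $\Theta=\Delta$, the factor $r_i$ or $c_i$ attaches one more arc to the walk. A single such walk can form a tree with all arcs repeated only if $s=1$ and the extra arc coincides with the arc of the walk. These patterns contribute entries of $n^{-4}\sum(E_iE_j)\otimes(E_kE_l)$, summed over distinct indices. This is $O(1/n)$, because the unrestricted sum is zero.
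\end{proof}

Set $D=\eta Q(I-\alpha\bH Y^{-1})$. By \eqref{W} we have
\begin{equation}\label{M}
M=\eta^{-1}UU^\top D+\tZ D .
\end{equation}
Whenever $\tR=(I-\zeta\tZ D)^{-1}$ exists, we define the \emph{characteristic function}
\[
\Phi_n(\zeta,\alpha)=I-\zeta\eta^{-1}U^\top D\tR U .
\]
Sylvester's determinant identity gives
\begin{equation}\label{fact}
\det(I-\zeta M)=\det(I-\zeta\tZ D)\,\det\Phi_n(\zeta,\alpha).
\end{equation}

\begin{prop}\label{prop-main}
Let $\mathcal K\subset\mathcal D$ be compact. Typically $\tR$ exists and $\|\tR\|\le C$ on $\mathcal K$. Moreover, $\Phi_n\to\Phi$ in distribution for the uniform norm on $\mathcal K$.
\end{prop}
\begin{proof}
Choose $u_0<1/\kappa$ with $|\alpha\zeta|<u_0$ on $\mathcal K$, and write $u=\alpha\zeta$. By \eqref{W} and Lemma \ref{lem-y}, typically
\[
D=-\alpha\bE+\eta D_1+O(\eta^2\log n),\qquad D_1=I-\alpha\bar H_n+\alpha\Delta,
\]
in operator norm. Here $\bar H_n$ acts on each block, and $\|D_1\|\le C\sqrt{\log n}$. Thus $I-\zeta\tZ D=I+uZ\bE+O(\eta\sqrt{\log n})$, and the first claim follows from Lemma \ref{lem-res}. Expanding the inverse to first order, and using $\bE R=R'\bE$, we find
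\[
D\tR=-\alpha\bE R+\eta R'\big(D_1+\chi_n\zeta\alpha^2\bE^2\big)R+O(\eta^2\log n).
\]
Consequently, uniformly on $\mathcal K$,
\begin{equation}\label{expand}
\Phi_n=I-\zeta K_I+uK_{\bar H_n}-\chi_nu^2K_{\bE^2}-uK_\Delta+\frac{uF(u)}{\eta\sqrt n}+O(\eta\log n).
\end{equation}
Note that $1/(\eta\sqrt n)\to\theta$ and $\chi_n\to\chi$.

By Lemmas \ref{lem-res} and \ref{lem-tight} and Cauchy's formula, the $s$-th Taylor coefficient of each of the five functions $F,K_I,K_{\bar H_n},K_{\bE^2},K_\Delta$ has norm at most $Cu_0^{-s}$ in $L^2(\Omega)$. So the tails of their Taylor series are small in probability on smaller discs, uniformly in $n$. Lemma \ref{lem-coef} now shows that, uniformly on those discs,
\[
K_I\to I,\qquad K_{\bar H_n}\to H,\qquad K_{\bE^2}\to V,\qquad K_\Delta\to0
\]
in probability, and that $uF(u)\to-\sum_su^s\Gamma_s$ in distribution. Hence \eqref{expand} converges to \eqref{phi}.
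\end{proof}

\section{Zeros of the limiting function}\label{sec-6}

In this section we assume $\theta>0$ and (F3). Then $S$ is symmetric and nonzero, so $\kappa>0$. Proposition \ref{prop-main} sees only the eigenvalues of $M$ with modulus greater than $\alpha\kappa$. The next lemma guarantees that there is such an eigenvalue. The use of Jensen's formula for this purpose is classical for scalar Gaussian series \cite{Kah}.

\begin{lem}\label{lem-zero}
For every $\alpha>0$, there is almost surely a zero at $\alpha$.
\end{lem}
\begin{proof}
Let $\psi(\zeta)=\det\Phi(\zeta,\alpha)$ and $\tau(u)=\sum_{s\ge2}u^s\Tr\Gamma_s$, and write $\|\cdot\|_2$ for the norm of $L^2(\PP)$. Fix $0<t<1/\kappa$. For $|u|=t$ we have
\[
\|\tau(u)\|_2^2=v_t:=\sum_{s\ge2}t^{2s}\Tr S^s .
\]
All terms are variances, and $\Tr S^s\ge\kappa^{2s}$ for even $s$. Thus $v_t\to\infty$ as $t\to1/\kappa$. On the circle $|\alpha\zeta|=t$, Gaussian integration by parts gives $\EE[\psi(\zeta)\overline{\tau(\alpha\zeta)}]=h_t(\zeta)$, where
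\[
h_t(\zeta)=-\theta\sum_{s\ge2}t^{2s}\sum_{a,b}\EE\big[(\Gamma_s)_{ab}\Tr\Gamma_s\big]\;\EE\big[\mathrm{cof}_{ab}\,\Phi(\zeta,\alpha)\big]
\]
and $\mathrm{cof}_{ab}$ denotes a cofactor. For fixed $t$, this formula defines a holomorphic function on $\kappa|\alpha\zeta|<1$. Since $\Phi(0,\alpha)=I$, we have $h_t(0)=-\theta v_t$. Let $\langle\cdot\rangle$ denote the average over the circle. The Cauchy--Schwarz inequality and the subharmonicity of $\log|h_t|$ give
\[
\big\langle\log\|\psi\|_2\big\rangle\ge\big\langle\log|h_t|\big\rangle-\tfrac12\log v_t\ge\log(\theta\sqrt{v_t}).
\]

For fixed $\zeta$, the variable $|\psi(\zeta)|^2$ is a polynomial of degree at most $2d$ in a finite-dimensional Gaussian vector. The Carbery--Wright inequality \cite{CW} therefore states that $\PP(|\psi|<\delta\|\psi\|_2)\le C_d\delta^{1/d}$ for all $\delta>0$, where $C_d$ depends only on $d$. Hence $\EE\log^+(\|\psi\|_2/|\psi|)\le C_d'$, except at the finitely many points of the circle where $\|\psi\|_2=0$.

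If there is no zero at $\alpha$, then $\langle\log|\psi|\rangle=\log|\psi(0)|=0$, and so
\[
\big\langle\log^+(\|\psi\|_2/|\psi|)\big\rangle\ge\log(\theta\sqrt{v_t}).
\]
By Markov's inequality, the probability of this event tends to zero as $t\to1/\kappa$.
\end{proof}

For any $\theta\ge0$ and $\kappa\ge0$, we define
\begin{align*}
\alpha_-&=\sup\{a\le1/\kappa:\text{ for $0<\alpha<a$ there is no zero at $\alpha$ with }|\zeta|\le1\},\\
\alpha_+&=\inf\{\alpha>0:\text{ there is a zero at $\alpha$ with }|\zeta|<1\}.
\end{align*}
Clearly $\alpha_-\le\alpha_+$. We must exclude a zero that touches the unit circle without crossing it.

\begin{lem}\label{lem-cross}
Almost surely $\alpha_+<1/\kappa$, and $\alpha_-=\alpha_+$ whenever $\alpha_->0$. For every $\alpha>0$, there is with positive probability a zero at $\alpha$ with $|\zeta|<1$.
\end{lem}
\begin{proof}
By Lemma \ref{lem-zero} there is a zero at $\alpha=1/\kappa$, and it satisfies $|\zeta|<1$. It persists for slightly smaller $\alpha$ by Hurwitz's theorem, so $\alpha_+<1/\kappa$.

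By (F3), one of the matrices $B_a$ in \eqref{gamma} can be chosen to be a positive multiple of $I$. Hence
\[
\Phi(\zeta,\alpha)=(1-\zeta-q(u))I+\Xi(u),\qquad q(u)=\sum_{s=2}^5q_su^s,
\]
where $\mathbf q=(q_2,\dots,q_5)$ is a nondegenerate Gaussian vector independent of the holomorphic matrix function $\Xi$. We condition on $\Xi$. If $q_2\to+\infty$ with $q_3,q_4,q_5$ fixed, then $\Phi(x/(\alpha\sqrt{q_2}),\alpha)\to(1-x^2)I$ locally uniformly in $x$. Hurwitz's theorem gives the last assertion.

Suppose now that $0<\alpha_-<\alpha_+$. By compactness there is a zero $\zeta$ at $\alpha_-$ with $|\zeta|=1$, and there is no zero in the open unit disc for real $\alpha$ near $\alpha_-$. Put $u=\alpha_-\zeta$, so that $\zeta=u/|u|$. We show that this confines $\mathbf q$ to a Lebesgue null set.

The eigenvalues of $\Xi$ are locally holomorphic outside a discrete set \cite[Chapter II, \S1]{Kato}. If $u$ lies in that set, then $q(u)$ must take one of $d$ values. This gives a countable union of null sets. The complement is covered by countably many discs with holomorphic eigenvalue branches, so it suffices to consider one branch $\mu$.

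Let $\varphi=1+\mu-q$, so that $\zeta=\varphi(u)$. For $u'$ near $u$, the number $\varphi(u')$ is a zero at $\alpha=u'/\varphi(u')$. Put $\nu=u\varphi'(u)/\varphi(u)$. If $\nu\ne1$, then $\alpha$ is a local coordinate, and
\[
\frac{d\log\zeta}{d\log\alpha}=\frac{\nu}{1-\nu}.
\]
The real part of this derivative vanishes, because $|\zeta|$ has a local minimum along real $\alpha$. So in all cases $\nu$ lies on the circle $|\nu-\frac12|=\frac12$, and
\begin{equation}\label{tang}
q(u)=1+\mu(u)-\frac u{|u|},\qquad q'(u)=\mu'(u)-\frac{\nu}{|u|}.
\end{equation}

If $u\notin\R$, the real linear map $\mathbf q\mapsto(q(u),q'(u))\in\C^2$ is bijective, since a nonzero real cubic has no nonreal double root. Then \eqref{tang} expresses $\mathbf q\in\R^4$ as a smooth function of the three real parameters $(u,\nu)$, whose image is null.

If $u\in\R$, the same map is onto $\R^2$, and \eqref{tang} forces $\operatorname{Im}\nu=|u|\operatorname{Im}\mu'(u)$ and $\operatorname{Re}\nu=\frac12\pm(\frac14-(\operatorname{Im}\nu)^2)^{1/2}$. The radicand is real analytic in $u\ne0$, so the possible pairs $(u,\nu)$ lie on countably many smooth arcs and points. For each pair, the real parts of \eqref{tang} confine $\mathbf q$ to a two-dimensional plane that depends smoothly on the pair. The union of these planes is again null.
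\end{proof}

\section{Convergence of the rate and the critical stepsize}\label{sec-7}

We apply Skorokhod's representation theorem to Proposition \ref{prop-main}, along an exhaustion of $\mathcal D$ by compact sets. We may thus assume that almost surely, on each compact subset of $\mathcal D$, the matrix $\tR$ exists for all large $n$ and $\Phi_n\to\Phi$ uniformly. We may also assume that the conclusions of Lemma \ref{lem-y} hold for all large $n$. The derivatives of $\Phi_n$ converge as well, by holomorphy.

Since $\Phi(0,\alpha)=I$, Hurwitz's theorem and \eqref{fact} show that
\begin{equation}\label{rate}
\rho_n(\alpha)\to\max\{1/|\zeta|:\ \zeta\text{ is a zero at }\alpha\}
\end{equation}
whenever there is a zero at $\alpha$.

Small stepsizes need separate care, because $\rho_n(0)=1$. At $\alpha=0$ the matrix $\Phi_n$ is scalar, so \eqref{fact} gives $\Phi_n(1,0)=0$. At $(\zeta,\alpha)=(1,0)$ we have $\tR^{-1}=I-W+JQ$. Therefore $1_n^\top Q\tR=1_n^\top$ and $\tR1_n=y/\bar v$, where $\bar v=\frac1n1_n^\top Qy\to1$. This gives the exact formula
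\[
\partial_\alpha\Phi_n(1,0)=U^\top Q\tR\,\bH Y^{-1}\tR U=\bar H_n/\bar v .
\]
Let $\zeta_n\to1$ and $s_n\to0$. Expanding $\Phi_n(\zeta_n,s_n)-\Phi_n(1,s_n)$ to first order and $\Phi_n(1,s_n)$ to second order, we obtain
\begin{equation}\label{small}
\Phi_n(\zeta_n,s_n)=(1-\zeta_n)(I+o(1))+\frac{s_n}{\bar v}\bar H_n-s_n^2\big(\chi V+\theta\Gamma_2+o(1)\big).
\end{equation}

\begin{lem}\label{lem-sand}
If $H\succ0$, then $0<\alpha_-\le\liminf\alpha_n\le\limsup\alpha_n\le\alpha_+$.
\end{lem}
\begin{proof}
The last inequality follows from \eqref{rate}. Suppose that, along a subsequence, $\rho_n(s_n)\ge1$ with $s_n>0$ and $s_n\to s<1/\kappa$. By \eqref{fact} there are $\zeta_n$ with $|\zeta_n|\le1$ and $\det\Phi_n(\zeta_n,s_n)=0$. Every limit point of $\zeta_n$ is a zero at $s$. If $s>0$, it follows that $s\ge\alpha_-$.

If $s=0$, then $\zeta_n\to1$. Testing \eqref{small} on a unit null vector $x_n$ gives
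\[
(1-\zeta_n)+s_nx_n^*Hx_n=o(|1-\zeta_n|+s_n).
\]
This is impossible, since $\operatorname{Re}(1-\zeta_n)\ge0$ and $H\succ0$. Hence $\liminf\alpha_n\ge\alpha_-$. The same argument with $\Phi$ in place of $\Phi_n$ shows that $\alpha_->0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sparse}]
Here $\theta=0$ and $\chi=1$, so $\det\Phi(\zeta,\alpha)=\det(I-\zeta\mathcal J_\alpha)$. If $I-\alpha H$ is invertible, then
\[
\|\mathcal J_\alpha\|^2\ge\|(I-\alpha H)^2+\alpha^2V\|>\alpha^2\|V\|\ge\alpha^2\kappa^2 .
\]
As $\mathcal J_\alpha$ is symmetric, one of $\pm1/\|\mathcal J_\alpha\|$ is a zero at $\alpha$ of least modulus. So \eqref{rate} gives $\rho_n(\alpha)\to\|\mathcal J_\alpha\|$.

The Schur complements of the lower right blocks of $I-\mathcal J_\alpha$ and $I+\mathcal J_\alpha$ are $\alpha(H-\alpha V)$ and $2I-\alpha H-\alpha^2V$. Both are positive definite for $\alpha<\alpha_*$. For $\alpha>\alpha_*$ one of them has a negative eigenvalue, as one sees by testing on a vector that it annihilates at $\alpha_*$. Hence $\|\mathcal J_\alpha\|<1$ in the first case and $\|\mathcal J_\alpha\|>1$ in the second. In particular $\alpha_*\le1/\kappa$. Since $I-\alpha H$ is singular for only finitely many $\alpha$, we conclude that $\alpha_-=\alpha_+=\alpha_*$, and Lemma \ref{lem-sand} applies.
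\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-dense}]
The convergence of $\rho_n(\alpha)$ follows from Lemma \ref{lem-zero} and \eqref{rate}. The other assertions follow from Lemmas \ref{lem-cross} and \ref{lem-sand}, since $\alpha_*=\alpha_+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-noloop}]
Now $\theta=\chi=0$, so $\Phi=I-\zeta(I-\alpha H)$. Hence $\alpha_-=\min\{2/\|H\|,1/\kappa\}$, and Lemma \ref{lem-sand} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-strong}]
Put $N(a)=H_1-a(V+\theta\Gamma_2)$. Let $a_+$ be the infimum in the statement, and define $a_-$ in the same way with ``nonpositive'' in place of ``negative''. Suppose that $s_n>0$, $s_n/\gamma_n\to a\in[0,\infty)$ and $\zeta_n=1-s_n\gamma_nx_n\to1$. Then \eqref{small} becomes
\begin{equation}\label{resc}
(s_n\gamma_n)^{-1}\Phi_n(\zeta_n,s_n)=x_n(I+o(1))+N(a)+o(1).
\end{equation}

If $\rho_n(s_n)\ge1$ along a subsequence, we can choose $|\zeta_n|\le1$ such that the left side is singular, and necessarily $\zeta_n\to1$. Then $\operatorname{Re}x_n\ge0$, and \eqref{resc} shows that $x_n$ is bounded and that $-x_n$ accumulates at an eigenvalue of $N(a)$. Hence $a\ge a_-$.

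Conversely, let $-x$ be an eigenvalue of $N(a)$ with $\operatorname{Re}x>0$, and take $s_n=a\gamma_n$. By \eqref{resc} and Hurwitz's theorem, $\det\Phi_n(\cdot,s_n)$ vanishes at a point $1-a\gamma_n^2(x+o(1))$, which lies in the open unit disc. So all limit points of $\alpha_n/\gamma_n$ lie in $[a_-,a_+]$.

If $\theta=0$, then $a_-=a_+=1/\lambda_{\max}(H_1^{-1}V)$. If $\theta>0$, write $\theta\Gamma_2=\Gamma'+q_2I$ as in Lemma \ref{lem-cross}, with $q_2$ a nondegenerate Gaussian variable independent of $\Gamma'$. Let $m(a)$ be the least real part of an eigenvalue of $H_1/a-V-\Gamma'$. Then $a_-<a_+$ only if $q_2$ is the value of $m$ at a local minimum. A function on an interval has at most countably many such values, so this event has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-error}]
If $\bar g=0$, then $e_\infty=0$, so assume that $\bar g>0$. We know that $\alpha_n\to\alpha_-\le1/\kappa$. Hence we may assume that $\alpha\kappa<1$, and $\|\Phi_n(1,\alpha)^{-1}\|$ is tight on the event $\alpha\le(1-\varepsilon)\alpha_n$.

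Consider the $(d+1)\times(d+1)$ matrices
\[
\widehat H_i=\begin{pmatrix}H_i&g_i/(\eta\bar g)\\0&0\end{pmatrix},\qquad\text{for which}\qquad
\widehat E_i=\begin{pmatrix}E_i&g_i/\bar g\\0&0\end{pmatrix}
\]
because $\sum_ig_i=0$. We mark the associated objects with hats. Tightness can be checked along subsequences, so we may assume that $\widehat S_n$ converges. Its limit has the same spectral radius as $S$. Proposition \ref{prop-main} does not use symmetry, so $\widehat\Phi_n(1,\alpha)$ is tight and $(I-\tZ\widehat D)^{-1}$ is typically bounded.

The vector $\widehat e$ with blocks $(e_{\infty,i},\,\eta\bar gy_i)$ is fixed by $\widehat M$. Put $x=\eta^{-1}\widehat U^\top\widehat D\widehat e$. By \eqref{M},
\[
\widehat e=(I-\tZ\widehat D)^{-1}\widehat Ux,\qquad \widehat\Phi_n(1,\alpha)x=0 .
\]
The last coordinate of $x$ is $\sqrt n\,\eta\bar g\bar v$. The matrix $\widehat\Phi_n(1,\alpha)$ has upper left block $\Phi_n(1,\alpha)$. Solving for the first $d$ coordinates shows that $\|x\|/(\sqrt n\,\eta\bar g)$ is tight on our event, and hence so is $\|e_\infty\|/(\sqrt n\,\eta\bar g)$. Since $z_i(\infty)-x_*=e_{\infty,i}/y_i$, Lemma \ref{lem-y} completes the proof.
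\end{proof}

\section{Examples}\label{sec-8}

\subsection{Convex local costs}
Let $0\preceq H_i\preceq LI$ with $L=O(\sqrt{np})$, and let $H\succ0$. Then $\frac1n\sum_iE_i^2\preceq\eta^2L\bar H_n\to0$, so $V=0$ and $S=0$. For every $p_0$, Lemma \ref{lem-sand} gives $\alpha_n\to2/\|H\|$ in probability. This is the threshold of centralized gradient descent, whereas the range of \cite{CCK} for convex quadratic costs ends near $2/L$.

\subsection{Nonconvex local costs on sparse graphs}
Let $p_0=0$, $H=I$ and $V=vI$ with $v>0$. Then $\kappa^2=v$, and Theorem \ref{thm-sparse} gives
\[
\alpha_*=\frac{4}{1+\sqrt{1+8v}}\quad\text{for }v\le1,\qquad \alpha_*=\frac1v\quad\text{for }v\ge1 .
\]
Stability is lost through the eigenvalue $-1$ if $v<1$, and through $+1$ if $v>1$. Without self-loops, every stepsize below $\min\{2,v^{-1/2}\}$ is stable with probability tending to one. For $v\ge1$, deleting the self-loops thus enlarges the range by a factor of at least $\sqrt v$.

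\subsection{Nonconvex local costs on dense graphs}
Let $d=1$ and $V>0$ in Theorem \ref{thm-strong}. Then $\Gamma_2=V\xi$ for a standard normal variable $\xi$, and
\[
\frac{\alpha_n}{\gamma_n}\to\frac{H_1}{V\max\{1+\theta\xi,\,0\}}\qquad\text{in distribution}.
\]
For $p=0.7$, the value used in \cite{CKY}, we have $\theta=\sqrt{7/3}$. The limit is infinite with probability $\PP(\xi\le-\sqrt{3/7})\approx0.26$. So the restriction of order $1/L^2$ is present on about three quarters of the graphs and absent on the others.

\appendix
\section{An intuition behind the role of the self-loops}

This appendix is heuristic and is not used in the proofs. Let $x_*=0$ and $g=0$, and let $\bar w(t)$ be the average of the $w_i(t)$. At time $t-1$, the gradient step of agent $i$ differs from the average step by about $-\alpha(H_i-\bar H_n)\bar w(t-1)$. A receiver $j$ gets a share $1/(np)$ of this deviation and multiplies it by $-\alpha H_j$ in the next step.

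If $j$ is a random neighbor, then $H_j$ is unrelated to $H_i$, and these products average out. If $j=i$, the product contains $(H_i-\bar H_n)^2$, which has a sign. This suggests the recursion
\[
\bar w(t+1)\approx(I-\alpha H)\bar w(t)+\alpha^2V\bar w(t-1),
\]
which is stable exactly under \eqref{lmi}.

The $n$ self-loops add up coherently, while the other arcs produce a fluctuation of size $n\sqrt{p(1-p)}$. This fluctuation is negligible when $p\to0$. When $p$ is fixed it has the same order as the contribution of the self-loops, and it gives the term $\theta\Gamma_2$. Paths through $s$ agents give the term $\theta\Gamma_s$ in the same way.

\end{document}
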